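# Gain-Ratio Decision Trees: Tight Boosting and Sample Complexity Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boosting theory of decision trees covers rules that maximize an impurity gain. The default rule of C4.5 instead maximizes the *gain ratio*. We determine the boosting rate of this rule up to a constant factor in the exponent, jointly in the error $\epsilon$, the weak advantage $\gamma$ and the number $n$ of binary tests. It does boost, but not at a polynomial rate. With unrestricted $n$, it needs $\exp(\Theta(\ln(1/\epsilon)/(\gamma^2\epsilon)))$ leaves in the worst case. For fixed $\gamma$ and $\epsilon=1/n$, it needs $n^{\Theta(\ln n/\ln\ln n)}$ leaves and training examples. The bounds hold with or without Quinlan's average-gain filter, and extend to the Gini index and all Arimoto entropies of finite order. Raising the denominator to any fixed power below one restores a polynomial rate. Our analysis rests on the correspondence between losses and $f$-divergences used in the study of $\alpha$-GAN.

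## I. Introduction

A top-down learner builds a decision tree by repeatedly splitting a leaf with the best available test. An *instance* consists of a finite domain $\mathcal X$, a target $y:\mathcal X\to\{0,1\}$, a distribution $P$, and at most $n$ tests $\mathcal X\to\{0,1\}$.

Write $\bar x=1-x$. Consider a node whose positive and negative examples have masses $a$ and $b$, and let $q=a/(a+b)$. Suppose a test answers 1 on fractions $u$ and $v$ of these two masses, and hence on a fraction $\tau=qu+\bar qv$ of the node. Its *gain* for a concave impurity function $G$ is

$$\Delta_q(u,v)=G(q)-\tau G(qu/\tau)-\bar\tau G(q\bar u/\bar\tau).\tag{1}$$

Kearns and Mansour [1] analyzed gain maximization under the *$\gamma$-weak hypothesis assumption* ($\gamma$-WHA): for every distribution on $\mathcal X$, some test predicts $y$ with error at most $1/2-\gamma$. They showed that error $\epsilon$ is reached with $(1/\epsilon)^{O(\ln(1/\epsilon)/\gamma^2)}$ leaves when $G$ is the binary entropy $h$. For $G(q)=2\sqrt{q\bar q}$, they obtained the optimal order $(1/\epsilon)^{O(1/\gamma^2)}$.

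The first result is the standard theoretical account of C4.5. However, Quinlan's rule [2], [3] maximizes

$$R_q(u,v)=\frac{\Delta_q(u,v)}{h(\tau)},\tag{2}$$

with $G=h$. Quinlan knew that (2) can favor nearly trivial splits. He therefore restricted the maximization to tests whose gain is at least average.

The analysis of [1] has been extended to other impurities and losses [4]–[6] and to several classes [7]. Closest to our question, Mansour and McAllester [8] proved a boosting theorem that trades the gain against the logarithm of the number of branches. That quantity is constant for binary tests, so their theorem does not cover (2). To our knowledge, it has remained open whether the gain ratio boosts at a polynomial rate, with or without the filter.

Our starting point is the work of Kurri, Welfert, Sypherd and Sankar [9] on generative adversarial networks. They identify the optimized value of a class probability estimation (CPE) loss with an $f$-divergence, and establish convergence by comparing that divergence with total variation. The gain (1) is such an optimized value. We compare its divergence with total variation from below and with a likelihood ratio from above, tracking the dependence on $q$. This gives the following results.

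- We prove matching upper and lower bounds on the logarithm of the size of gain-ratio trees (Theorems 1 and 2). The lower bound holds for a majority target, under any tie-breaking and any pruning.
- We show that the same rate governs sample complexity when $\epsilon\le1/n$ (Theorem 3). Thus no sample size polynomial in $n$ and $1/\epsilon$ suffices, even for constant $\gamma$.
- We show that dividing by $h(\tau)^\sigma$, for any fixed $\sigma\in[0,1)$, gives a polynomial rate (Theorem 4).

## II. Main Results

Throughout, $0<\gamma\le1/10$, $0<\epsilon\le1/4$ and $n\ge2$. Entropies are in nats. Positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $G$.

### A. Correspondence: Impurity Gains and $f$-divergences

**Definition 1.** A continuous $G:[0,1]\to\mathbb R$ has *order* $\alpha\in(0,\infty)$ if $G(0)=0$, $G(q)=G(\bar q)$, and $G$ is $C^2$ on $(0,1)$ with $-G''(q)\asymp(q\bar q)^{\alpha-2}$.

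The Bayes risk of the $\alpha$-loss used in [9] is the Arimoto entropy $\frac{\alpha}{\alpha-1}\big(1-(q^\alpha+\bar q^\alpha)^{1/\alpha}\big)$. It has order $\alpha$, since its second derivative is $-\alpha(q\bar q)^{\alpha-2}(q^\alpha+\bar q^\alpha)^{1/\alpha-2}$. It equals $2\sqrt{q\bar q}$ at $\alpha=1/2$ and $h$ in the limit $\alpha\to1$. The Gini index $4q\bar q$ has order 2.

Fix $G$ of order $\alpha$, and let $g(a,b)=(a+b)G(a/(a+b))$. Homogeneity of $g$ gives

$$\Delta_q(u,v)=vf_q(u/v)+\bar vf_q(\bar u/\bar v),\tag{3}$$

where

$$f_q(t)=G(q)-g(qt,\bar q)+(t-1)\,q\,\partial_1g(q,\bar q)$$

and boundary values are defined by continuity. So the gain is an $f$-divergence between the two class-conditional laws of the answer. This is the correspondence of [9], [10], with prior $q$. For $t\ge2$, define

$$\psi(t)=\begin{cases}t,&\alpha<1,\\ t\ln t,&\alpha=1,\\ t^\alpha,&\alpha>1.\end{cases}$$

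**Lemma 1.** *Let $0<q\le1/2$.*

*(a) $f_q(t)\asymp q^\alpha(t-1)^2$ for $t\in[0,2]$, and $f_q(t)\lesssim q^\alpha\psi(t)$ for $t\ge2$.*

*(b) $\Delta_q(u,v)\gtrsim q^\alpha(u-v)^2$.*

*(c) If $u,v\in[\frac12-\frac{3\gamma}2,\frac12+\frac{3\gamma}2]$, then $R_q(u,v)\lesssim\gamma^2q^\alpha$.*

*(d) $\Delta_q(u,v)\le\tau G(q)/q\lesssim\tau q^\alpha\psi(1/q)$, and likewise with $\bar\tau$ in place of $\tau$.*

*(e) If $q\le1/8$ and the child of relative mass $\tau$ has equal class masses, then $\Delta_q(u,v)\gtrsim\tau q^\alpha\psi(1/q)\ge\tau$.*

The proof is in Appendix A.

### B. Convergence Properties of Gain-Ratio Trees

A test is *valid* at a node if both children have positive mass. The *plain rule* maximizes (2) over valid tests. The *filtered rule* maximizes it over valid tests whose gain is at least the average gain of the valid tests. All results hold for both rules.

Applying a rule until all leaves are pure gives the *full tree*. A *pruning* is obtained by collapsing internal nodes into leaves, which covers every growth order and stopping rule. We write $|T|$ for the number of leaves and $\operatorname{err}(T)=\sum_{\text{leaves}}\min(a,b)$.

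**Definition 2.** $N_G(n,\epsilon,\gamma)$ is the supremum, over $\gamma$-WHA instances and tie-breaking, of the size of the smallest pruning with error at most $\epsilon$.

Our bounds are expressed through

$$\Lambda=\min\Big\{\ln n,\ \frac{\psi(1/\epsilon)}{\gamma^2}\Big\},\qquad \rho(x)=\frac{\ln(1+\gamma^2x)}{x}.\tag{4}$$

The function $\rho$ decreases and $x\rho(x)$ increases. Hence changing $x$ by a constant factor changes $\rho(x)$ by at most a constant factor.

**Theorem 1.** *For all $n,\epsilon,\gamma$,*

$$\ln N_G(n,\epsilon,\gamma)\le C\,\frac{\Lambda\,\ln(1/\epsilon)}{\ln(1+\gamma^2\Lambda)}.$$

*Proof sketch.* By Lemma 1(b), the selected test has ratio $\gtrsim\gamma^2q^\alpha$. By Lemma 1(a), a very small child must then have a likelihood ratio far from one. This controls the potential $\sum_{\text{leaves}}(ab)^{(1-\theta)/2}$ for $\theta\asymp\rho(\Lambda)$, which is a perturbation of the square-root criterion of [1]. Leaves with $\min(a,b)\le\lambda$ then contribute error $O(\lambda^\theta)$. Appendix B gives the details.

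**Theorem 2.** *If $\epsilon\le c$ and $n\ge(\ln(1/\epsilon)/\gamma)^C$, then*

$$\ln N_G(n,\epsilon,\gamma)\ge c\,\frac{\Lambda\,\ln(1/\epsilon)}{\ln(1+\gamma^2\Lambda)}.$$

*This holds under every tie-breaking, on an instance whose tests are the coordinates of a Boolean vector and whose target is the majority of some of them.*

*Proof sketch.* When positives are rare, Lemma 1(c) and (e) show that cutting off a tiny balanced child has a larger ratio than querying a relevant coordinate. We make the rule cut off many such children. In each child, one further test makes positives rare again, and the process repeats. Every round multiplies the size by a large factor and divides the error by a much smaller one. All branches share the same tests, and parity masks hide each test until its round. Irrelevant coordinates lower the average gain enough to disable the filter. Appendix C gives the details.

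**Remark 1.** Some lower bound on $n$ is necessary, because every tree has at most $2^n$ leaves.

### C. Sample Complexity of Gain-Ratio Trees

Now grow the tree on the empirical distribution of $m$ independent examples, and evaluate it under $P$. Let $m_G(n,\epsilon,\gamma)$ be the least $m_0$ with the following property. For every $m\ge m_0$ and every $\gamma$-WHA instance, with probability at least $1/2$, some pruning has error at most $\epsilon$ under $P$.

**Theorem 3.** *If $\epsilon\le c$ and $(\ln(1/\epsilon)/\gamma)^C\le n\le1/\epsilon$, then*

$$\ln m_G(n,\epsilon,\gamma)\asymp\frac{\ln n\,\ln(1/\epsilon)}{\ln(1+\gamma^2\ln n)}.$$

*The upper bound uses an explicit stopping rule and empirical majority labels. The lower bound allows the pruning and the labels to depend on $P$.*

*Proof sketch.* The upper bound follows from Theorem 1 by counting trees. For the lower bound, the choices forced in Theorem 2 are stable under sampling. They scatter the sample over so many nodes that no node retains enough examples to learn the majority. Appendix D gives the details.

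### D. Convergence of the Damped Gain Ratio

**Theorem 4.** *Let $0\le\sigma<1$, and replace (2) by $\Delta_q(u,v)/h(\tau)^\sigma$. On every $\gamma$-WHA instance, some pruning has error at most $\epsilon$ and at most $(1/\epsilon)^{C/((1-\sigma)\gamma^2)}$ leaves.*

*Proof sketch.* The potential of Theorem 1 is now nonincreasing for $\theta\asymp(1-\sigma)\gamma^2$, however unbalanced the splits are. Appendix B gives the details.

## III. Comparison of Criteria

The table lists the logarithm of the worst-case size when $n$ is unrestricted.

| Impurity | Gain [1] | Gain ratio (Theorems 1 and 2) |
|---|---|---|
| $2\sqrt{q\bar q}$ | $O(\ln(1/\epsilon)/\gamma^2)$ | $\Theta(1/(\gamma^2\epsilon))$ |
| Entropy | $O(\ln^2(1/\epsilon)/\gamma^2)$ | $\Theta(\ln(1/\epsilon)/(\gamma^2\epsilon))$ |
| Gini | $O(\ln(1/\epsilon)/(\gamma^2\epsilon^2))$ | $\Theta(1/(\gamma^2\epsilon^2))$ |

When $n\le e^{1/\gamma^2}$, Theorem 1 gives $(1/\epsilon)^{O(1/\gamma^2)}$ leaves for every impurity of finite order.

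For fixed $\gamma$, a superpolynomial gap appears even when size is measured against the number of tests. At $\epsilon=1/n$, the square-root gain needs $n^{O(1)}$ leaves, while each of our gain ratios needs $n^{\Theta(\ln n/\ln\ln n)}$. At $\epsilon=e^{-\sqrt{\ln n}}$, the information gain needs $n^{O(1)}$ leaves, while its ratio needs $n^{\Theta(\sqrt{\ln n}/\ln\ln n)}$.

## IV. Conclusion

The gain-ratio rule is a boosting algorithm, but neither its tree size nor its sample complexity is polynomial in the worst case. The average-gain filter does not change this, whereas any fixed damping of the denominator does.

We have analyzed the published selection rule with binary tests and exact arithmetic. Numerical tolerances in software, and post-processing that restructures the tree (such as subtree raising), are outside our model. Matching upper bounds for multiway tests remain open.

## Appendix A: Proof of Lemma 1

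(a) We have $f_q(1)=f_q'(1)=0$ and

$$f_q''(t)=-\frac{q^2\bar q^2}{(qt+\bar q)^3}\,G''\Big(\frac{qt}{qt+\bar q}\Big)\asymp q^\alpha t^{\alpha-2}(qt+\bar q)^{1-2\alpha}.$$

On $(0,2]$ this is $\asymp q^\alpha t^{\alpha-2}$, so Taylor's formula proves the claim on $[1/2,2]$. For $t\le1/2$,

$$q^\alpha\lesssim f_q(1/2)\le f_q(t)\le\int_0^1xf_q''(x)\,dx\lesssim q^\alpha.$$

For $t\ge1$ we have $1\le qt+\bar q\le t$. Thus $f_q''(t)\lesssim q^\alpha t^{\alpha-2}$ if $\alpha\ge1/2$, and $f_q''(t)\lesssim q^\alpha t^{-1-\alpha}$ otherwise. The bound $f_q(t)\le t\int_1^tf_q''$ finishes the proof.

(b) Name the answers so that $u\le v$. Both terms of (3) are nonnegative, and the first is $\gtrsim q^\alpha(u-v)^2/v$ by (a).

(c) Here $u,v,\tau\in[1/3,2/3]$. Both arguments of $f_q$ in (3) lie in $[1/2,2]$, and $h(\tau)\ge h(1/3)$. Now apply (a).

(d) The function $g$ is concave, homogeneous and nonnegative, hence nondecreasing in each argument. If $\tau\le q$, then $u,v\le\tau/q$, so

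$$\Delta_q(u,v)\le G(q)-g(q\bar u,\bar q\bar v)\le\tau G(q)/q.$$

If $\tau>q$, use $\Delta_q\le G(q)$. Since $G'(1/2)=0$,

$$G(q)=\int_0^{1/2}\min(p,q)\,(-G''(p))\,dp\lesssim q^{\alpha+1}\psi(1/q).\tag{5}$$

(e) Bound $G$ at the other child by its tangent at $q$. This gives

$$\frac{\Delta_q(u,v)}{\tau}\ge G(q)+G'(q)(\tfrac12-q)-G(\tfrac12)=\int_q^{1/2}(\tfrac12-p)(-G''(p))\,dp.$$

The last integral is $\gtrsim\int_q^{1/4}p^{\alpha-2}dp\gtrsim q^\alpha\psi(1/q)\ge1$. ∎

We also record that $G$ is Hölder continuous. Concavity and symmetry give $|G(p)-G(p')|\le G(|p-p'|)$, and (5) bounds the right side for small $|p-p'|$.

## Appendix B: Proofs of Theorems 1 and 4

We treat $\sigma\in[0,1]$ together, with $\sigma=1$ being the gain ratio. At any one node, we may exchange the classes and assume $q\le1/2$.

At an impure node, apply the WHA to the distribution that gives each of its classes weight $1/2$, as in [1]. This yields a test with $|u-v|\ge2\gamma$. By Lemma 1(b), the largest gain is $\gtrsim\gamma^2q^\alpha$. A test of largest gain is valid and passes the filter, and $h\le1$. Therefore the selected test satisfies

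$$\Delta_q(u,v)\gtrsim\gamma^2q^\alpha h(\tau)^\sigma.\tag{6}$$

**Lemma 2.** *There is $c_1\in(0,1/2]$ with the following property. Suppose a valid test satisfies (6), with its answers named so that $u+v\le1$. Put*

$$L=\ln\frac{e}{\max(u,v)},\qquad B=L^\sigma e^{(1-\sigma)L}.$$

*If $0<\theta\le c_1\ln(1+\gamma^2B)/L$ and $\beta=(1-\theta)/2$, then*

$$(uv)^\beta+(\bar u\bar v)^\beta\le1.\tag{7}$$

*Proof.* Since $L\ge1$ and $B\le e^L$, we have $\theta\le c_1$. The case $uv=0$ is immediate.

If $|u-v|\ge1/4$, then $\sqrt{uv}+\sqrt{\bar u\bar v}\le\sqrt{1-(u-v)^2}\le\sqrt{15/16}$. By concavity, the left side of (7) is at most $2^\theta(15/16)^\beta$. This is at most 1 for small $c_1$.

Otherwise $u,v\le5/8$ and $\bar u/\bar v\le2$. Put $\kappa=|\ln(u/v)|$ and $\nu=\max(1,\alpha)$. For $t\ge2$ we have $\psi(t)\le4(t^\nu-1)^2$. Applying Lemma 1(a) to both terms of (3) gives

$$\Delta_q(u,v)\lesssim q^\alpha v\,(e^{\nu\kappa}-1)^2.$$

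Also $\tau\in[v/2,5/8]$, so $h(\tau)\ge h(v/2)\gtrsim v\ln(e/v)$. Since $\ln(e/v)\ge L$, it follows that $h(\tau)^\sigma\gtrsim vB$.

Now (6) gives $\gamma^2B\lesssim(e^{\nu\kappa}-1)^2$. With $W=\ln\cosh(\kappa/2)$, we obtain

$$\ln(1+\gamma^2B)\lesssim\min(\kappa,\kappa^2)\lesssim W.$$

Let $r=\sqrt{uv}$. Then $\ln(1/r)=L-1+\kappa/2$ and $\kappa/2\le W+\ln2$. For small $c_1$,

$$\theta\ln(1/r)-\ln(1-\theta)\le3\theta L+\theta W\le W.$$

Equivalently,

$$(uv)^\beta=r^{1-\theta}\le(1-\theta)\,r\cosh(\kappa/2)=\beta(u+v).$$

The weighted AM–GM inequality gives $(\bar u\bar v)^\beta\le\beta\bar u+\beta\bar v+\theta=1-\beta(u+v)$. Adding the two bounds proves (7). ∎

**The stopping rule.** Given $\theta$, let $\lambda=(\epsilon/(2e))^{1/\theta}$. Split a node exactly when $\min(q,\bar q)>\epsilon/2$ and $\min(a,b)>\lambda$. Call the resulting pruning $T$, and put $\Phi(T)=\sum_{\text{leaves}}(ab)^\beta$.

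Leaves with $\min(q,\bar q)\le\epsilon/2$ contribute error at most $\epsilon/2$ in total. Every other leaf has $\min(a,b)\le\lambda^\theta(ab)^\beta$. Hence

$$\Phi(T)\le e\quad\Longrightarrow\quad\operatorname{err}(T)\le\epsilon.\tag{8}$$

At every split node, (6) and Lemma 1(d) show that $\tau_*=\min(\tau,\bar\tau)$ satisfies

$$h(\tau_*)^\sigma/\tau_*\lesssim\psi(1/\epsilon)/\gamma^2.\tag{9}$$

**Proof of Theorem 1.** Here $\sigma=1$ and $B=L$. There are two cases.

*Case $\Lambda=\psi(1/\epsilon)/\gamma^2$.* By (9), every split has $L\le\ln(e/\tau_*)\le C\Lambda$. Take $\theta=c_1\rho(C\Lambda)$. Lemma 2 applies to every split, so $\Phi(T)\le1$. Every leaf has mass at least $\lambda e^{-C\Lambda}$, so $|T|\le e^{C\Lambda}/\lambda$.

*Case $\Lambda=\ln n$.* Take $\theta=c_1\rho(1+2\ln n)$. Lemma 2 applies to every split with $L\le1+2\ln n$. Any other split has $u,v\le n^{-2}$, so the left side of (7) is at most $1+1/n$. Thus

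$$\sum_{\text{leaves}}(1+1/n)^{-\text{depth}}(ab)^\beta$$

never increases as the tree grows. No test is valid twice on a path, so the depth is at most $n$ and $\Phi(T)\le e$. Each depth contains at most $1/(2\lambda)$ split nodes, so $|T|\le n/\lambda$.

In both cases (8) applies, $\theta\asymp\rho(\Lambda)$, and

$$\ln|T|\lesssim\Lambda+\ln(1/\epsilon)/\rho(\Lambda).$$

The second term dominates up to a constant, because $\Lambda\rho(\Lambda)\le\ln(1+\psi(1/\epsilon))\lesssim\ln(1/\epsilon)$. ∎

**Proof of Theorem 4.** By concavity,

$$\ln(1+\gamma^2B)\ge\gamma^2\ln(1+B)\ge\gamma^2(1-\sigma)L.$$

Lemma 2 therefore applies to every split with $\theta=c_1(1-\sigma)\gamma^2$, and (8) bounds the error.

Since $h(\tau_*)\ge\tau_*$, (9) gives $\ln(1/\tau_*)\lesssim\ln(1/(\gamma\epsilon))/(1-\sigma)$. The children of a split node have mass at least $\lambda\tau_*$. Hence $\ln|T|\lesssim\ln(1/\epsilon)/((1-\sigma)\gamma^2)$. ∎

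## Appendix C: Proof of Theorem 2

### A. The majority tests

For an integer $s\ge2/\gamma$, let

$$p=\lceil(\tfrac12+\gamma)s\rceil/s\in[\tfrac12+\gamma,\tfrac12+\tfrac{3\gamma}2].$$

Given a label $Y$, draw $A\in\{0,1\}^s$ uniformly among vectors that agree with $Y$ in exactly $ps$ coordinates. Then $Y$ is the majority of $A$. Under every distribution on the support, the coordinates have average error $\bar p$, so the $\gamma$-WHA holds.

The next lemma is a version of the majority lower bound in [1].

**Lemma 3.** *Let $Y$ be uniform, and suppose $\log_2(4J)\le\gamma^2s$. Every tree with at most $J$ leaves that queries coordinates of $A$ and independent coins has error at least $cJ^{-C\gamma^2}$.*

*Proof.* Fix the leaf labels, condition on the coins, and remove repeated queries. Let $d=\lceil\log_2(2J)\rceil$. Cut the tree at depth $d$, and extend shallower leaves to depth $d$ with fresh coordinates.

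Of the $2^d$ resulting cells, at most $J\le2^{d-1}$ are nodes of the original tree. The others lie inside its leaves. By Chebyshev's inequality, in at least three quarters of the answer strings the numbers of ones and zeros differ by at most $2\sqrt d$. At least $2^d/4$ cells therefore have this property and lie inside a leaf.

Fix such a cell and either value of $Y$, and suppose $j$ answers agree with that value. Since $d/s\le\gamma^2$, the conditional probability of the cell is at least

$$(p-\gamma^2)^j(\bar p-\gamma^2)^{d-j}\ge2^{-d}e^{-C(\gamma^2d+\gamma\sqrt d)}\ge c\,2^{-d}e^{-C'\gamma^2d}.$$

Here we used $4(p-\gamma^2)(\bar p-\gamma^2)\ge1-13\gamma^2$ and $\ln\frac{p-\gamma^2}{\bar p-\gamma^2}\lesssim\gamma$. One class in each cell is misclassified, and summing over the cells proves the lemma. ∎

### B. The construction

Let $K$ be real, $M$ an even integer and $k\ge1$ an integer, with

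$$K\ge C_1,\qquad M\ge\max\{K,k,\gamma^{-3}\},\qquad \ln M\le c_2\psi(K)/\gamma^2.\tag{10}$$

Here $C_1$ is sufficiently large and $c_2$ sufficiently small.

Define a distribution on $\{1,\dots,M\}$ by $\pi_i=1/M+(M+1-2i)/M^3$. It satisfies $|M\pi_i-1|\le1/M$ and $\pi_i/\pi_{i+1}\ge1+M^{-2}$. Also $\pi_i\ge1/M$ for $i\le M/2$.

Let $\Pr(Y=1)=1/(K+1)$. Given $Y$, draw the following independently, for $j=1,\dots,k$:

- $I_j\sim\pi$;
- $E_j$, equal to 1 if $Y=1$ and Bernoulli$(1/K)$ if $Y=0$;
- $V_j$, Bernoulli$(1/K)$ if $Y=1$ and equal to 1 if $Y=0$.

Also draw the vector $A$ with $s=M$, and $M^5$ fair coins, independently of the rest given $Y$. Put $S_0=0$ and $S_j=I_j\bmod2$. The tests are the coordinates of $A$, the coins, and

$$X_{j,i}=\mathbf 1\{E_j=1,\ I_j=i\}\oplus S_{j-1}\quad(j\le k,\ i\le M),\qquad Z_j=V_j\oplus S_j\quad(j<k).$$

An example is the vector of all answers, and $\mathcal X$ is its support. There are at most $M^6$ tests, of which at most $2M^2$ are not coins.

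For $j\le k$ and $i_1,\dots,i_j,i\le M/2$, let $H$ be the event that $E_l=V_l=1$ and $I_l=i_l$ for all $l<j$. Define *chain nodes* and *balanced nodes* by

$$\mathcal C(i_1,\dots,i_{j-1};i)=H\setminus\{E_j=1,\ I_j<i\},\qquad \mathcal B(i_1,\dots,i_j)=H\cap\{E_j=1,\ I_j=i_j\}.$$

Both class masses of this balanced node equal

$$\frac{K}{K+1}\,K^{-j}\prod_{l\le j}\pi_{i_l}.\tag{11}$$

The *intended test* is $X_{j,i}$ at the chain node, and $Z_j$ at the balanced node when $j<k$. Balanced nodes with $j=k$ are called *terminal*.

**Lemma 4.** *At every chain node and nonterminal balanced node:*

*(i) the ratio of the intended test exceeds that of every other valid test by at least $M^{-3}$;*

*(ii) its gain is $\gtrsim M^{-2}$, while the average gain is $\lesssim M^{-3}$;*

*(iii) every valid test has $\min(\tau,\bar\tau)\ge M^{-2}$.*

*Proof.* Call a test *weak* at a node if $u$ and $v$ are within $3\gamma/2$ of $1/2$. At all the nodes in question, the coordinates of $A$ are weak. The coins are weak and valid, with zero gain. This proves the bound on the average gain.

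*Chain nodes.* Put $\Pi=\sum_{i'<i}\pi_{i'}\le1/2$. The class masses are proportional to $1-\Pi$ and $K-\Pi$, so $1/(2K)\le q\le1/K$. The tests of earlier rounds are constant, as are the $X_{j,i'}$ with $i'<i$.

Given the node and $Y$, the law of $I_j$ is a mixture of $\pi$ and $\pi$ conditioned on $\{i,\dots,M\}$. Later indices have law $\pi$. Since $\pi$ is decreasing, the alternating series bound gives

$$\big|\mathbb E[(-1)^{S_l}\mid\text{node},Y]\big|\le2\pi_1\le3/M\qquad(l\ge j).$$

Each $Z_l$ with $l\ge j$, and each $X_{l,i'}$ with $l>j$, is the XOR of such a bit with a conditionally independent bit. These tests are therefore weak.

The remaining tests are $X_{j,i'}$ for $i'\ge i$. Each cuts off a child with equal class masses and relative mass

$$\tau_{i'}=\frac{2\pi_{i'}}{K+1-2\Pi}\in\Big[\frac1{KM},\frac3{KM}\Big].$$

By Lemma 1(e), the intended test has gain $\gtrsim M^{-2}$. Since $h(\tau)\le\tau\ln(e/\tau)$, its ratio $R$ satisfies

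$$R\gtrsim\frac{q^\alpha\psi(1/q)}{\ln M}\ge\max\Big\{\frac{\gamma^2q^\alpha}{c_2},\ \frac1{\ln M}\Big\}.$$

For small $c_2$, Lemma 1(c) shows that every weak test has ratio at most $R/2$.

It remains to compare with $i'>i$. The gain from cutting off a child of relative mass $\tau$ and equal class masses is

$$G(q)-\tau G(\tfrac12)-g(q-\tfrac\tau2,\ \bar q-\tfrac\tau2).$$

This is convex in $\tau$ and vanishes at 0, so the gain divided by $\tau$ is nondecreasing. Also

$$\frac{d}{d\tau}\frac{h(\tau)}\tau=\frac{\ln\bar\tau}{\tau^2}\le-\frac1\tau.$$

Since $\tau_i/\tau_{i'}\ge1+M^{-2}$, the ratio $R'$ of $X_{j,i'}$ satisfies $R/R'\ge1+c/(M^2\ln M)$. Hence $R-R'\gtrsim1/(M\ln M)^2$, which proves (i) for large $M$.

*Balanced nodes.* Here $q=1/2$. Up to naming its answers, $Z_j$ has $(u,v)=(1/K,1)$. For large $K$, its gain is at least

$$G(\tfrac12)-G(\tfrac1{K+1})\ge0.7\,G(\tfrac12),$$

so its ratio is at least $G(1/2)$.

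Each $X_{j+1,i}$ has a child of relative mass in $[1/(3M),2/M]$. By Lemma 1(d), its ratio is at most $2G(1/2)/\ln(M/2)$.

Every other test is constant or weak, by the masking argument above. The children of a weak test have positive fractions in $[1/3,2/3]$. Its ratio is therefore at most

$$\frac{G(1/2)-G(1/3)}{h(1/3)}\le\frac{G(1/2)}{3h(1/3)}<0.53\,G(\tfrac12).$$

This proves (i) and (ii). In both cases, (iii) follows from the relative masses listed. ∎

The root is a chain node. By Lemma 4 and induction, both rules select the intended tests, and the full tree contains all $(M/2)^k$ terminal nodes. These nodes are disjoint. By (11) and $k\le M$, each has

$$\tfrac12(KM)^{-k}\le a=b\le e\,(KM)^{-k}.\tag{12}$$

If a pruning has fewer than $\frac12(M/2)^k$ leaves, at least half of the terminal nodes lie inside leaves. Therefore

$$|T|<\tfrac12(M/2)^k\quad\Longrightarrow\quad\operatorname{err}(T)\ge\tfrac14(2K)^{-k}.\tag{13}$$

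### C. Choice of parameters

Put $x=\gamma^2\Lambda$. Fix a sufficiently small constant $\delta\le1/6$, and then a sufficiently large constant $C_0$. The constants in the theorem's hypotheses are chosen last.

*Case $x\le C_0$.* Here $\rho(\Lambda)\asymp\gamma^2$. Apply Lemma 3 with $s=n$ and $J=\lfloor\epsilon^{-c/\gamma^2}\rfloor$. Its hypothesis follows from the lower bound on $n$. For small $c$ and $\epsilon$, every tree with at most $J$ leaves has error above $\epsilon$, as required.

*Case $x>C_0$.* Choose an even $M$ and define $K$ and $k$ so that

$$\frac{\delta\Lambda}2\le\ln M\le\delta\Lambda,\qquad \psi(16K)=x,\qquad k=\Big\lfloor\frac{\ln(1/(8\epsilon))}{\ln(2K)}\Big\rfloor.$$

Since $x\le\psi(1/\epsilon)$, we have $2K\le1/(8\epsilon)$, so $k\ge1$. We check (10).

- For large $C_0$, we have $C_1\le K\le x\le\Lambda\le M$ and $M\ge\gamma^{-3}$.
- Since $\psi(16K)\lesssim\psi(K)$, a small $\delta$ gives $\ln M\le c_2\psi(K)/\gamma^2$.
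- We have $k\le\ln(1/\epsilon)\le M$. If $\Lambda=\ln n$, this follows from $M\ge n^{\delta/2}$ and the lower bound on $n$. Otherwise it follows from $M\ge\Lambda\ge1/\epsilon$.

The number of tests is at most $M^6\le n$, and the error bound in (13) is at least $2\epsilon$. Hence

$$\ln N_G\ge k\ln(M/2)-\ln2\gtrsim\frac{\Lambda\ln(1/\epsilon)}{\ln(1+x)}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Since $n\le1/\epsilon$, we have $\Lambda=\ln n$.

**Upper bound.** The WHA does not depend on $P$, so Theorem 1 applies to the empirical distribution. Its stopping rule, run with $\epsilon/2$, gives training error at most $\epsilon/2$ with at most $N$ leaves, where $\ln N\lesssim\ln(1/\epsilon)/\rho(\ln n)$.

There are at most $(n+2)^{2N}$ labeled trees of this size. By Chernoff's bound, a fixed tree with true error above $\epsilon$ has training error at most $\epsilon/2$ with probability at most $e^{-m\epsilon/8}$. Thus

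$$m\ge8\,(2N\ln(n+2)+1)/\epsilon$$

suffices, and the logarithm of this quantity has the claimed order.

**Lower bound.** Every leaf of the empirical tree contains a sample point. If $\gamma^2\ln n\le C_0$, the claim therefore follows from Lemma 3, as in Appendix C.

Otherwise, take $M$ and $K$ as in Appendix C, and set

$$k=\Big\lfloor\frac{\ln(1/\epsilon)}{2\ln(2K)}\Big\rfloor,\qquad m=\big\lceil M^{C_2}(KM)^k\big\rceil.$$

Here $C_2\ge6$ is a large constant that does not depend on $\delta$. Since $2K\le2\gamma^2\ln n\le\sqrt n$, we have $k\ge1$, and (10) holds as before.

There are at most $2M^M$ chain and balanced nodes. Each contains a terminal node, so it has mass at least $(KM)^{-k}$ by (12). Apply Chernoff's bound to the node counts, and Hoeffding's inequality conditionally on those counts. Except with probability $O(M^{M+6}\exp(-M^{C_2/3}))<1/10$, the following hold simultaneously.

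1. Every such node contains at least $M^{C_2}/2$ sample points.
2. Every terminal node contains at most $J=\lceil12M^{C_2}\rceil$ sample points.
3. At every such node and for every test, the four empirical conditional probabilities of the pair (label, answer) are within $M^{-C_2/3}$ of their true values.

Condition on this event. By Lemma 4(iii), the empirical and true valid tests coincide at the nonterminal chain and balanced nodes. The positive fractions in their children differ by $O(M^{2-C_2/3})$. Both $G$ and $h$ are Hölder continuous, and the denominators of the ratios are $\gtrsim M^{-2}$. For large $C_2$, all empirical gains and ratios at these nodes are therefore within $M^{-4}$ of their true values. By Lemma 4(i) and (ii), both rules still select every intended test.

The empirical full tree thus contains every terminal node. At such a node, all tests $X_{j,i}$ and $Z_j$ are constant. The subtree below it queries only $A$ and the coins, and has at most $J$ leaves.

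The true conditional law at a terminal node is that of Lemma 3, and $\log_2(4J)\le M^{1/3}\le\gamma^2M$ for large $M$. The terminal nodes have total mass at least $(2K)^{-k}\ge\sqrt\epsilon$. Hence the full tree, and therefore every pruning, has true error at least

$$c\sqrt\epsilon\,J^{-C\gamma^2}\ge c'\sqrt\epsilon\,M^{-C_3},$$

where $C_3$ does not depend on $\delta$.

Choose $\delta\le1/(4C_3)$. Then $M^{-C_3}\ge n^{-1/4}\ge\epsilon^{1/4}$, so the error exceeds $\epsilon$ when $\epsilon$ is small. Consequently $m_G>m$, and

$$\ln m_G\ge k\ln M\gtrsim\frac{\ln n\,\ln(1/\epsilon)}{\ln(1+\gamma^2\ln n)}.\qquad∎$$
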